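# SATURATION AND NON-EXISTENCE OF NEURAL NETWORK QUANTILE ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural network quantile estimates minimize the Koenker-Bassett loss over networks with $H$ strictly increasing sigmoid neurons, free inner weights, and output weights of $\ell^1$-norm at most $\Delta$. We ask whether this minimum exists. Every sample has a saturation size, beyond which further neurons do not lower the infimum of the loss. Consider $n$ observations with distinct exogenous regressors in $\mathbb R^d$ and bounded conditional densities which stay away from 0 near the quantile. If the quantile function is representable with weight $\Delta/2$ and $1\le\Delta\le n^{1/8}$, we show that the saturation size is at most of order $(n\Delta^2)^{d/(2d+1)}$, whereas representer theorems give $n+1$. From that size on, the estimate fails to exist with probability tending to 1. The order is sharp up to a factor $\log n$ for geometrically mixing regressors with a density bounded below on some cube. A somewhat weaker upper bound, and the same non-existence, hold for smooth, light-tailed autoregressions of order 1.

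## 1. Introduction

Let $q(x)$ be the conditional $\alpha$-quantile of a return $Y_t$ given a vector $X_t=x\in\mathbb R^d$ of market data. (Franke *et al.* 2007) estimate $q$, and hence the value at risk, by minimizing the loss of (Koenker and Bassett 1978),
$$L(f)=\sum_{t=1}^n|Y_t-f(X_t)|_\alpha,\qquad |z|_\alpha=\alpha z^++(1-\alpha)z^-,$$
over the class $\mathbf O(H,\Delta)$ of network functions
$$f(x)=v_0+\sum_{h=1}^Hv_h\Psi(w_h^Tx+b_h),\qquad \sum_{h=0}^H|v_h|\le\Delta .$$
Their Theorem 3 asserts consistency of the minimizer if $H_n,\Delta_n\to\infty$ and
$$\Delta_nH_n\log(\Delta_nH_n)/\sqrt n\to0. \tag{1}$$
In their applications, they add neurons until the fitted curve stops changing visibly.

The inner weights $w_h,b_h$ are unrestricted, so the parameter set is not compact. Does the estimate exist? We show that this question is tied to the exact form of the rule for choosing $H$: from which size on do additional neurons have no effect at all on the loss? Past that size, the infimum is typically approached only by letting neurons degenerate into steps. We determine the size up to a logarithm, and find that it lies inside the range (1).

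It is known that best network approximations need not exist. (Petersen *et al.* 2021) prove that classes of networks of fixed size are not closed. (Lim *et al.* 2022) and (Gallon *et al.* 2022) give data sets for which empirical minima are not attained. (Hagiwara and Fukumizu 2008) relate overfitting of noise to large weights. These results do not give the probability of non-existence for a growing sample from a regression model.

As to the number of neurons, representer theorems show that convex problems of this type have solutions with at most $n+1$ terms, compare (Rosset *et al.* 2007), (Bach 2017) and (Parhi and Nowak 2021). Far fewer terms suffice to *approximate* a solution within the statistical error (Makovoz 1996). Approximation, however, says nothing about attainment of the infimum, for which we need an exact solution with few terms. A one-dimensional precedent is the order $n^{1/3}$ of the number of steps in isotonic least squares (Meyer and Woodroofe 2000).

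We bound the number of observations which the fit interpolates. This number is a familiar measure of the degrees of freedom of a quantile fit (Koenker *et al.* 1994), (Li *et al.* 2007). Our tool is a likelihood ratio inequality for the sample censored at its own fit. It is similar in spirit to the stopping set identities of (Zuyev 1999), and it plays the role which concentration of intrinsic volumes plays for least squares (Amelunxen *et al.* 2014).

Section 2 links saturation and non-existence for arbitrary data. Sections 3 and 4 treat exogenous regressors and autoregressions. Section 5 contains the proofs.

## 2. Saturation of the network

We keep the assumption of (Franke *et al.* 2007) on the activation function, together with its label.

(A5) $\Psi$ is continuous and strictly increasing, with limits $\Psi_-\in[-1,0]$ at $-\infty$ and $\Psi_+\in(0,1]$ at $+\infty$.

Let
$$M_n(H)=\inf_{f\in\mathbf O(H,\Delta)}L(f),\qquad M_n(\infty)=\inf_HM_n(H).$$
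The *saturation size* $H_n^*$ is the smallest $H\ge1$ with $M_n(H)=M_n(\infty)$.

We identify a function with the vector of its values $f_t=f(X_t)$, $t\le n$. Let $S(z)=\Psi_-+(\Psi_+-\Psi_-)1_{\{z>0\}}$. The constants $\pm1$ and the step neurons $\pm S(w^Tx+b)$ form a finite symmetric set $\mathbf A\subset[-1,1]^n$. Put
$$\mathbf K=\Delta\,\mathrm{conv}\,\mathbf A .$$
Let $\hat f$ be the lexicographically smallest minimizer of $L$ on the polytope $\mathbf K$, and let
$$I=\{t;\ \hat f_t=Y_t\},\qquad Z=|I| .$$

**Theorem 1.** *Assume (A5), and let the data be arbitrary.*

a) *$M_n(\infty)=L(\hat f)$ and $H_n^*\le Z+1$.*

b) *Let $X_1,\dots,X_n$ be distinct, $Z<n$ and $H\ge H_n^*$. Along every sequence of networks in $\mathbf O(H,\Delta)$ with loss tending to $M_n(H)$,*
$$\frac{|v_h|}{1+|w_h|+|b_h|}\to0,\qquad h=1,\dots,H.$$
*The infimum is not attained unless one of the constants $\pm\Delta$ attains it.*

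Thus, past saturation, every neuron which keeps a nonvanishing output weight has diverging inner weights. It remains to find out how large $H_n^*$ is.

## 3. Exogenous regressors

We use the following assumptions.

(B1) The conditional density $p(y|x)$ of $Y_t$ given $X_t=x$ satisfies, for some $\pi_0,\pi_1,\zeta>0$ and all $x$,
$$p(y|x)\le\pi_1\ \text{ for all }y,\qquad p(y|x)\ge\pi_0\ \text{ for }|y-q(x)|\le\zeta .$$

(B2) The $X_t$ are a.s. distinct. Given the sequence $\{X_t\}$, the $Y_t$ are independent with densities $p(\cdot|X_t)$.

(B3) On every finite subset of $\mathbb R^d$, $q$ is a limit of functions from $\bigcup_H\mathbf O(H,\Delta_n/2)$.

(B4) $\{X_t\}$ is stationary and $\alpha$-mixing with geometrically decreasing coefficients. On some cube, the law of $X_t$ dominates a positive multiple of Lebesgue measure.

(B2) covers the model $Y_t=q(X_t)+s(X_t)\eta_t$ with i.i.d. innovations independent of $\{X_t\}$. It does not restrict the serial dependence of the regressors. Once $\Delta_n$ exceeds a constant depending on $q$, (B3) holds for finite networks, for smooth functions with compact support and, if $d=1$, for functions of bounded variation.

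**Theorem 2.** *Assume (A5), (B1)-(B3) and $1\le\Delta=\Delta_n\le n^{1/8}$. Let*
$$N_n=(n\Delta_n^2)^{d/(2d+1)} .$$

a) *There is a constant $C$ such that, with probability tending to 1, $H_n^*\le CN_n$ and $L$ has no minimizer in $\mathbf O(H,\Delta_n)$ for any $H\ge H_n^*$.*

b) *If (B4) holds too, there is a $c>0$ such that, with probability tending to 1,*
$$H_n^*\ge cN_n/\log n .$$

The exponent $d/(2d+1)$ is below $1/2$ in every dimension. Take, e.g.,
$$\Delta_n=\log n,\qquad H_n=\lceil n^\gamma\rceil,\qquad \frac d{2d+1}<\gamma<\frac12 .$$
Then (1) holds, but under the assumptions of a) the probability that the estimate exists tends to 0. This happens even if $Y_t$ is Gaussian white noise, independent of the regressors. For such networks, the definition has to be changed by admitting approximate minimizers or step neurons. With step neurons, Theorem 1 gives an exact minimizer which uses at most $CN_n$ of them, however many are available.

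## 4. Nonlinear autoregressions

If $X_t=Y_{t-1}$, each response is also a regressor, and (B2) fails. For order 1 we can still reduce the problem to independent responses, because $\mathbf K$ depends only on the ordering of the regressors.

(B5) $X_t=Y_{t-1}$, where $\{Y_t\}$ is a Markov chain with transition density $p(y|x)$. For some $C_0$ and all $|x-x'|\le1$,
$$\int p(y|x)\log\frac{p(y|x)}{p(y|x')}\,dy\le C_0(x-x')^2 .$$
Moreover, $\max_{0\le t\le n}|Y_t|/\Delta_n\to0$ in probability.

**Theorem 3.** *Assume (A5), (B1), (B5) and $1\le\Delta_n\le n^{1/8}$. Then*
$$H_n^*=O_p\big(n^{1/3}\Delta_n^{5/3}(\log n)^{2/3}\big),$$
*and, with probability tending to 1, $L$ has no minimizer in $\mathbf O(H,\Delta_n)$ for any $H\ge H_n^*$.*

The first simulated example of (Franke *et al.* 2007) is $Y_t=m(Y_{t-1})+0.2\,\eta_t$, with standard normal $\eta_t$ and $m(x)$ equal to $-0.7x$ plus a Gaussian bump. Here $m$ is Lipschitz, and the stationary solution has $\max_{t\le n}|Y_t|=O_p(\sqrt{\log n})$. So Theorem 3 applies with $\Delta_n=\log n$. For $H_n=\lceil n^\gamma\rceil$ and $1/3<\gamma<1/2$, (1) holds and the estimate fails to exist with probability tending to 1.

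We do not decide whether the estimate exists below the saturation size, or whether the logarithm in Theorem 2 b) is needed. Autoregressions of higher order are covered only by Theorem 1.

## 5. Technical results and proofs

Up to and including Theorem 4, the regressors are fixed, $n\ge2$ and $1\le\Delta\le n$. The $Y_t$ are independent, with densities $p_t$, distribution functions $F_t$ and $\alpha$-quantiles $q_t$. The $p_t$ satisfy the bounds in (B1), and $q=(q_t)\in\mathbf K$. We write
$$\varepsilon_t=Y_t-q_t,\qquad \xi_t=\alpha-1_{\{\varepsilon_t<0\}},\qquad g_t=f_t-q_t,\qquad \rho(g)=\min(g^2,|g|),$$
$$N=(n\Delta^2)^{d/(2d+1)},\qquad R=\Delta^3\log^2n+\Delta u,$$
where $u\ge0$ is a deviation parameter. Constants $c,C$ may change from line to line. They do not depend on $n,\Delta,u$ or the regressor values.

**Lemma 1.** *Let $\tilde p_t=a_tp_t$ be probability densities with distribution functions $\tilde F_t$, and let*
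$$\Lambda=\prod_{t\in I}a_t(Y_t)\prod_{Y_t<\hat f_t}\frac{\tilde F_t(\hat f_t)}{F_t(\hat f_t)}\prod_{Y_t>\hat f_t}\frac{1-\tilde F_t(\hat f_t)}{1-F_t(\hat f_t)} .$$
*Then $E\Lambda\le1$.*

*Proof.* Write $L_y$ and $\hat f(y)$ for the loss and the fit with responses $y$. For $\sigma\in\{-1,0,1\}^n$ with zero set $I$, let $B_\sigma=\{y;\ \mathrm{sgn}(y-\hat f(y))=\sigma\}$.

i) Let $y\in B_\sigma$, $f=\hat f(y)$ and $\mathrm{sgn}(y'-f)=\sigma$. We claim that $\hat f(y')=f$. Order $\mathbf K$ first by the value of $L_{y'}$ and then lexicographically. If some $f'$ preceded $f$, then by convexity so would every point of the segment $(f,f']$. But $L_{y'}-L_y$ is constant near $f$, so this contradicts $f=\hat f(y)$.

ii) Let $y,y'\in B_\sigma$ with $y_I=y'_I$. Define $y''$ by $y''_I=y_I$ and $y''_t=\sigma_tM$ for $t\notin I$, with $M$ large. By i), $\hat f(y)=\hat f(y'')=\hat f(y')$. So on $B_\sigma$ the fit is a function $\Phi(y_I)$. By i) again,
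$$B_\sigma=\{y;\ y_I\in D_\sigma,\ \mathrm{sgn}(y_t-\Phi_t(y_I))=\sigma_t\text{ for }t\notin I\},$$
where $D_\sigma$ is the projection of $B_\sigma$. These sets and maps are semialgebraic, hence measurable.

iii) On $B_\sigma$, $\Lambda$ depends only on $y_I$. Integrating out the other coordinates cancels its denominators, so
$$E\Lambda1_{B_\sigma}\le\int_{D_\sigma}\prod_{t\in I}\tilde p_t(y_t)\prod_{\sigma_t=-1}\tilde F_t(\Phi_t)\prod_{\sigma_t=1}\big(1-\tilde F_t(\Phi_t)\big)\,dy_I .$$
The right-hand side is the probability of $B_\sigma$ under the density $\prod\tilde p_t$. Summing over $\sigma$ gives the assertion. $\square$

Next we recall the entropy of $\mathbf K$. Half-spaces cut $O(m^d)$ subsets out of $m$ points in $\mathbb R^d$. Hence $|\mathbf A|\le Cn^d$, and by Haussler's packing lemma (Matoušek 1999, Lemma 5.14), $\mathbf A$ is covered by $C\delta^{-2d}$ Euclidean balls of radius $\delta\sqrt n$ for $0<\delta<1$. By Theorem 2.6.9 of (van der Vaart and Wellner 1996), a covering bound $C\delta^{-V}$ of this kind gives the entropy bound $C'\delta^{-2V/(V+2)}$ for the convex hull. So the Euclidean covering numbers of $\mathbf K$ satisfy
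$$\log\mathcal N(\mathbf K,r)\le C(\Delta\sqrt n/r)^{2d/(d+1)} . \tag{2}$$

**Lemma 2.** *Let $h_t(g)=h_t(g,Y_t)$ be Lipschitz in $g$ with constant 1, with $h_t(0)=0$ and $Eh_t(g)=0$ for all $g$. Let $\eta>0$ and $1\le H\le n$. Each of the following holds with probability at least $1-Ce^{-u}$.*

a) *$\sum_th_t(g_t)\le\eta\sum_t\rho(g_t)+C_\eta(N+R)$ for all $f\in\mathbf K$.*

b) *$\sum_th_t(g_t)\le\eta\sum_t\rho(g_t)+C_\eta(H\log n+R)$ for all $f\in\mathbf O(H,\Delta)$.*

*Proof.* Let $\bar g$ denote $g$ truncated at $\pm1$, so that $\bar g^2\le\rho(g)$. Split $h_t(g)=h_t(\bar g)+k_t(g)$. Then $k_t$ is centered and Lipschitz with constant 1, and $|k_t(g)|\le r(g):=(|g|-1)^+\le\rho(g)$. Fix $0<\gamma\le1/2$.

i) We first bound $\sum k_t(g_t)$, using Maurey's sampling argument. Represent $f\in\mathbf K$ as the mean of a random element of $\Delta\mathbf A$, and average $\lceil2\Delta^2\gamma^{-2}\log(4n)\rceil$ independent copies. By Hoeffding's inequality, some such average is within $\gamma$ of $f$ in every coordinate. So $\mathbf K$ contains a $\gamma$-net for the maximum norm with log-cardinality at most $C_\gamma\Delta^2\log^2n$.

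For a net point $q+g'$ we have $r(g'_t)\le2\Delta$. Hoeffding's lemma gives $Ee^{\lambda k_t(g'_t)}\le e^{\lambda^2\Delta r(g'_t)}$. Take $\lambda=\gamma/\Delta$ and a union bound. With probability at least $1-e^{-u}$, all net points satisfy
$$\sum k_t(g'_t)\le\gamma\sum r(g'_t)+C_\gamma R .$$
If $|g_t-g'_t|\le\gamma$, then $k_t$ and $r$ vanish at both points unless $|g_t|>1/2$, in which case $\rho(g_t)\ge1/4$. Therefore
$$\sum k_t(g_t)\le7\gamma\sum\rho(g_t)+C_\gamma R\qquad\text{for all }f\in\mathbf K .$$
This includes $\mathbf O(H,\Delta)$, which is contained in $\mathbf K$ by (6) below.

ii) The process $\sum h_t(\bar g_t)$ has sub-Gaussian increments with respect to the Euclidean distance of the vectors $\bar g$, and truncation is a contraction. We apply the tail form of Dudley's inequality (Vershynin 2018, Theorem 8.1.6) with (2). With probability at least $1-2e^{-u}/n$,
$$\sup_{\|\bar g\|\le s}\sum h_t(\bar g_t)\le C\Big(N^{\frac{2d+1}{2d+2}}s^{\frac1{d+1}}+s\sqrt{u+\log n}\Big)\le\gamma s^2+C_\gamma(N+R),$$
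where the last step is Young's inequality. Use this for $s=1,2,4,\dots$ up to the first value $s\ge\sqrt n$. For given $f$, the smallest admissible $s$ has $s^2\le1+4\|\bar g\|^2$. Together with i) and a small $\gamma$, this proves a).

iii) Round the values of a neuron down to multiples of $n^{-2}$. The result is determined by the signs of at most $Cn^3$ affine functions $w^TX_t+b-\Psi^{-1}(j/n^2)$ of $(w,b)$. So there are at most $(Cn^3)^{d+1}$ rounded neurons. Rounding the output weights too, we obtain at most $n^{CH}$ vectors $q+g'$ which approximate $\mathbf O(H,\Delta)$ within $C/n$ in every coordinate. By Hoeffding's lemma and a union bound, with probability at least $1-e^{-u}$ all of them satisfy
$$\sum h_t(\bar g'_t)\le\gamma\|\bar g'\|^2+(u+CH\log n)/(2\gamma).$$
Passing from $g'$ to $g$ changes both sides by at most $C$. With i), b) follows. $\square$

The lower bound needs a rich family of functions in $\mathbf K$. The next lemma is a global form of a known Sobolev embedding, compare (Bach 2017) and (Mao *et al.* 2024). Fix a smooth $\varphi$ with $0\le\varphi\le1$, supported in $(0,1)^d$ and equal to 1 on $[1/4,3/4]^d$. For an integer $k\ge1$, let $\varphi_j(x)=\varphi(kx-j)$, $j\in\{0,\dots,k-1\}^d$.

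**Lemma 3.** *For all signs $s_j=\pm1$, the function $\psi=\sum_js_j\varphi_j$ belongs to $Ck^{(d+1)/2}\,\mathrm{conv}\,\mathbf A$.*

*Proof.* Let $\hat\psi$ be the Fourier transform of $\psi$. Inversion in polar coordinates gives
$$\psi(x)=\int_{S^{d-1}}\psi_\omega(\omega^Tx)\,d\omega,\qquad \psi_\omega(z)=\frac1{2(2\pi)^d}\int_{\mathbb R}|r|^{d-1}\hat\psi(r\omega)e^{irz}dr .$$
Each $\psi_\omega$ is real and vanishes at $-\infty$. The Fourier transform of $\psi_\omega'$ is a constant multiple of $U_\omega(r)=r|r|^{d-1}\hat\psi(r\omega)$. By the Cauchy-Schwarz inequality and Plancherel's identity, $\|\psi_\omega'\|_1\le C(\|U_\omega\|_2+\|U_\omega'\|_2)$. Hence
$$\Big(\int\|\psi_\omega'\|_1d\omega\Big)^2\le C\int_{\mathbb R^d}(1+|\nu|)^{d+1}\big(|\hat\psi(\nu)|^2+|\nabla\hat\psi(\nu)|^2\big)d\nu\le Ck^{d+1}.$$
For the last step, note that $\psi$ and $x_i\psi$ have $L^2$-norm $O(1)$ and Sobolev norm $O(k^{d+1})$ of order $d+1$, and apply Cauchy-Schwarz once more. Finally,
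$$\psi(x)=\int\!\!\int\psi_\omega'(b)\,1_{\{\omega^Tx>b\}}\,db\,d\omega ,$$
and every half-space indicator lies in $2(\Psi_+-\Psi_-)^{-1}\mathrm{conv}\,\mathbf A$. $\square$

**Theorem 4.** *With probability at least $1-Ce^{-u}$, both of the following hold.*

a) *Every $f\in\mathbf K$ with $L(f)\le L(q)$ satisfies $\sum_t\rho(f_t-q_t)\le C(N+R)$.*

b) *$Z\le C(N+R)$.*

*Proof.* i) We have
$$L(q)-L(f)=\sum_t\int_0^{g_t}\big(\alpha-1_{\{\varepsilon_t\le z\}}\big)dz=\sum_th_t(g_t)-\sum_tD_t(g_t), \tag{3}$$
where
$$h_t(g)=\int_0^g\big(F_t(q_t+z)-1_{\{\varepsilon_t\le z\}}\big)dz,\qquad D_t(g)=\int_0^g\big(F_t(q_t+z)-\alpha\big)dz .$$
By (B1), $D_t(g)\ge c_1\rho(g)$ for some $c_1>0$. Lemma 2 a) with $\eta=c_1/2$ gives a).

ii) We apply Lemma 1 to laws which put more mass near the quantile. Let $\kappa=\min(\alpha,1-\alpha)/2$. Let $T$ be the odd function with $T(z)=\min\{z,(\kappa-z)^+\}$ for $z\ge0$, and put
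$$\tilde F_t=F_t+\tfrac12T(F_t-\alpha).$$
This is a distribution function. Its density ratio $a_t$ equals $3/2$ where $|F_t-\alpha|<\kappa/2$, and is at least $1/2$ everywhere.

Write $z_t=F_t(\hat f_t)-\alpha$, $T_t=T(z_t)$ and $\beta=1/(2\alpha(1-\alpha))$. For $t\notin I$, the $t$-th factor of $\Lambda$ is
$$1+\frac{T_t}{2(\alpha+z_t)}\quad\text{if }Y_t<\hat f_t,\qquad\quad 1-\frac{T_t}{2(1-\alpha-z_t)}\quad\text{if }Y_t>\hat f_t .$$
It equals 1 unless $|z_t|<\kappa$, and it always lies within $1/4$ of 1. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $|T_t|\le|z_t|$, its logarithm is at least
$$-\beta T_t\big(\alpha-1_{\{Y_t<\hat f_t\}}\big)-Cz_t^2\ \ge\ -\beta T_t\xi_t-Cz_t^2 .$$
The last inequality holds because $T_t(\hat f_t-q_t)\ge0$.

For $t\in I$ we have $\log a_t(Y_t)\ge\log(3/2)-Cz_t^2$ and $\beta|T_t\xi_t|\le1/5+Cz_t^2$. As $\log(3/2)>2/5$, we conclude that
$$\log\Lambda\ge\frac Z5-\beta\sum_{t=1}^nT_t\xi_t-C\sum_{t=1}^nz_t^2 . \tag{4}$$

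iii) By Lemma 1 and Markov's inequality, $\log\Lambda\le u$ with probability at least $1-e^{-u}$. By (B1), $z_t^2\le C\rho(\hat f_t-q_t)$, so a) bounds the last sum in (4) by $C(N+R)$. The functions $g\mapsto\xi_tT(F_t(q_t+g)-\alpha)/\pi_1$ satisfy the assumptions of Lemma 2. Hence Lemma 2 a), together with a), also gives $\sum T_t\xi_t\le C(N+R)$. Now (4) implies b). $\square$

**Proof of Theorem 1:** i) Let $\nu$ be the probability measure $d\Psi/(\Psi_+-\Psi_-)$. Then
$$\Psi(w^Tx+b)=\int S(w^Tx+b-\tau)\,\nu(d\tau). \tag{5}$$
Let $\kappa(w,b)$ be the smaller of the masses which $\nu$ puts to the left and to the right of all the numbers $w^TX_t+b$. By (A5), $\kappa$ is continuous and positive. For $\tau$ in these two ranges, the integrand in (5) is the constant vector $\Psi_+$ or $\Psi_-$, respectively. So the neuron is the sum of the constant $\kappa(\Psi_++\Psi_-)$ and an element of $(1-2\kappa)\,\mathrm{conv}\,\mathbf A$. As $|\Psi_++\Psi_-|\le1$, it lies in $(1-\kappa)\,\mathrm{conv}\,\mathbf A$. Therefore every network satisfies
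$$f\in\Big(\Delta-\sum_{h=1}^H\kappa(w_h,b_h)|v_h|\Big)\mathrm{conv}\,\mathbf A\subset\mathbf K. \tag{6}$$
Conversely, on a finite set every step neuron is a limit of neurons. Hence $M_n(\infty)=L(\hat f)$.

ii) Suppose that the smallest face of $\mathbf K$ containing $\hat f$ has dimension greater than $Z$. Then it contains a short segment with midpoint $\hat f$ along which the coordinates in $I$ are constant. On this segment $L$ is affine, hence constant, and this contradicts the lexicographic choice of $\hat f$. So the dimension is at most $Z$. By Carathéodory's theorem, $\hat f$ is a convex combination of at most $Z+1$ elements of $\Delta\mathbf A$. It is therefore a limit of functions in $\mathbf O(Z+1,\Delta)$, which proves a).

iii) For distinct regressors, choose $w$ such that the $w^TX_t$ are distinct. The constants and the steps in direction $w$ span $\mathbb R^n$, so 0 is an interior point of $\mathbf K$. A minimizer of $L$ in the interior of $\mathbf K$ would minimize the convex function $L$ on $\mathbb R^n$. It would equal $(Y_t)$, which gives $Z=n$. So all minimizers lie on the boundary of $\mathbf K$.

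For $H\ge H_n^*$, every limit point of a minimizing sequence in $\mathbf O(H,\Delta)$ is such a minimizer. By (6), $\kappa(w_h,b_h)|v_h|\to0$ for all $h\ge1$. Since $|v_h|\le\Delta$ and $\kappa$ is bounded away from 0 on bounded sets, the first claim of b) follows. If the infimum is attained, a constant sequence gives $v_1=\dots=v_H=0$, and the boundary condition gives $|v_0|=\Delta$. $\square$

**Proof of Theorem 2:** We condition on the regressors. By (B3) and (6), $q\in\mathbf K/2$. Take $u=\log n$. From $\Delta\le n^{1/8}$ we get $N\le n^{5/8}$ and
$$R/N\le C\Delta^{7/3}n^{-1/3}\log^2n\to0 .$$

i) By Theorem 4, with probability tending to 1, we have $Z\le CN<n$, and every minimizer $f$ on $\mathbf K$ satisfies $\sum\rho(f_t-q_t)\le CN$. For the constants $\pm\Delta$ this sum is at least $n/4$, as $|q_t|\le\Delta/2$. So Theorem 1 gives a).

ii) For b), we first show that, for some $c_2>0$ and with probability tending to 1,
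$$L(q)-M_n(\infty)\ge c_2N. \tag{7}$$
The network classes are invariant under affine changes of the regressors, so we may take the cube in (B4) to be $[0,1]^d$. Let $k=\lceil N^{1/d}\rceil$ and $J=k^d$. Let $n_j$ count the regressors with $kX_t-j\in[1/4,3/4]^d$, and let $\mu_j\ge c/J$ be the probability of this event. With $\alpha_s$ denoting the mixing coefficients,
$$\mathrm{var}\,n_j\le n\mu_j+2n\sum_{s\ge1}\min(\mu_j,\alpha_s)\le Cn\mu_j\log(e/\mu_j).$$
Hence $pr(n_j<n\mu_j/2)\le CJ\log n/n\to0$, uniformly in $j$. By Markov's inequality, with probability tending to 1, at least half of the $n_j$ are at least $cn/J$. We fix regressors with this property.

Let $\delta=c_3\sqrt{N/n}$ and $W_j=\sum_t\xi_t\varphi_j(X_t)$. Take $s_j$ to be the sign of $W_j$, with $s_j=1$ if $W_j=0$. We have $\delta k^{(d+1)/2}\le Cc_3\Delta$. So for small $c_3$, Lemma 3 shows that $f=q+\delta\sum_js_j\varphi_j\in\mathbf K$. By (3),
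$$L(q)-L(f)\ge\delta\sum_j|W_j|-\delta\sum_t1_{\{|\varepsilon_t|\le\delta\}} . \tag{8}$$
The $W_j$ are independent, and $EW_j^2\ge\alpha(1-\alpha)n_j$. If $n_j\ge1$, then $EW_j^4\le C(EW_j^2)^2$, and Hölder's inequality gives $E|W_j|\ge c\sqrt{n_j}$. So the right-hand side of (8) has mean at least
$$c\,\delta\sqrt{nJ}-2\pi_1n\delta^2\ge(c\,c_3-2\pi_1c_3^2)N .$$
Each of its two terms has variance at most $n\delta^2=c_3^2N$. For small $c_3$, (7) follows from Chebyshev's inequality.

iii) Let $H=\lfloor c_4N/\log n\rfloor$. By (3) and Lemma 2 b) with $\eta=c_1$, with probability tending to 1,
$$L(q)-M_n(H)\le C(H\log n+R)\le(Cc_4+o(1))N .$$
For small $c_4$, comparison with (7) gives $M_n(H)>M_n(\infty)$, i.e. $H_n^*>H$. $\square$

**Proof of Theorem 3:** The $Y_t$ are a.s. distinct. Let $z=(z_1,\dots,z_n)$ be the responses, listed in increasing order of their regressors. In this ordering, $\mathbf K$ is the polytope of the fixed design $1,\dots,n$. We use the same ordering for the lexicographic rule, so that $Z$ is a function of $z$ alone.

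i) By (B1), the condition on the maximum in (B5) forces $\Delta\to\infty$. By Pinsker's inequality and (B5), the distribution functions given $x$ and $x'$ differ by at most $C|x-x'|$. With (B1), it follows that $q$ is Lipschitz.

Any vector $a\in\mathbb R^n$ is the constant $a_1$ plus steps of heights $a_{i+1}-a_i$. So it lies in $\mathbf K$ if
$$|a_1|+\frac2{\Psi_+-\Psi_-}\sum_i|a_{i+1}-a_i|\le\Delta .$$
Hence there is a $c_0\in(0,1)$ such that, for large $n$,
$$(q(x_i))_{i\le n}\in\mathbf K\qquad\text{whenever }-c_0\Delta-1\le x_1\le\dots\le x_n\le c_0\Delta . \tag{9}$$

ii) Let
$$m=\lceil(n/(\Delta\log n))^{1/3}\rceil,\qquad u_0=n^{1/3}(\Delta\log n)^{2/3},\qquad [x]=\lfloor mx\rfloor/m .$$
Let $P$ be the law of $(Y_0,\dots,Y_n)$. Let $Q$ be the law of the chain with the same initial distribution and transition density $p(y|[x])$. By the chain rule and (B5), the Kullback-Leibler divergence satisfies $KL(P,Q)\le C_0n/m^2\le C_0u_0$. With $C$ from Theorem 4 b), consider the event
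$$B=\Big\{\max_{0\le t\le n}|Y_t|\le c_0\Delta,\ Z>C(N+R)\Big\}.$$

iii) Fix $Y_0=y_0$, and split $B$ according to the increasing rearrangement $x_1\le\dots\le x_n$ of $[Y_0],\dots,[Y_{n-1}]$. This sequence is determined by its multiplicities, so there are at most $(n+1)^{2\Delta m+2}\le e^{Cu_0}$ parts. On each part, the conditional $Q$-density of the path is
$$\prod_{t=1}^np(y_t|[y_{t-1}])=\prod_{i=1}^np(z_i|x_i).$$

The map $(y_1,\dots,y_n)\mapsto z$ is piecewise a permutation of coordinates. It is at most $n$-to-one outside a null set. Indeed, suppose that $z$ is given and that we know which of its entries is $y_n$. Then the regressors are $y_0$ and the remaining entries. The $i$-th smallest of them has successor $z_i$, and this reconstructs the path from $y_0$. (Describing a path by its successors goes back to Whittle 1955.)

Consequently, the conditional $Q$-probability of each part is at most $n$ times the probability that $Z>C(N+R)$ for *independent* responses with densities $p(\cdot|x_i)$. By (9), Theorem 4 applies to these responses. Summing over the parts and integrating over $y_0$, we get
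$$Q(B)\le e^{C_1u_0-u}$$
for some constant $C_1$.

iv) Take $u=(C_1+M)u_0$ with $M\ge1$. The standard inequality $P(B)\log(1/Q(B))\le KL(P,Q)+\log2$ gives $P(B)\le C/M$. Furthermore, $N+\Delta^3\log^2n=O(\Delta u_0)$, and $\max|Y_t|\le c_0\Delta$ with probability tending to 1. Thus $Z=O_p(\Delta u_0)$, and Theorem 1 a) gives the bound on $H_n^*$.

As $\Delta u_0=o(n)$, we have $Z<n$ with probability tending to 1. If $\max|Y_t|<\Delta$, moving either constant $\pm\Delta$ slightly towards 0 lowers the loss, so neither is a minimizer. Theorem 1 b) completes the proof. $\square$

## References

Amelunxen, D., Lotz, M., McCoy, M.B., Tropp, J.A., 2014. Living on the edge: phase transitions in convex programs with random data, Information and Inference 3, 224-294.

Bach, F., 2017. Breaking the curse of dimensionality with convex neural networks, Journal of Machine Learning Research 18(19), 1-53.

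Franke, J., Stockis, J.-P., Tadjuidje, J., 2007. Quantile sieve estimates for time series, SFB 649 Discussion Paper 2007-005, Berlin.

Gallon, D., Jentzen, A., Lindner, F., 2022. Blow up phenomena for gradient descent optimization methods in the training of artificial neural networks, arXiv:2211.15641.

Hagiwara, K., Fukumizu, K., 2008. Relation between weight size and degree of over-fitting in neural network regression, Neural Networks 21, 48-58.

Koenker, R., Bassett, G., 1978. Regression quantiles, Econometrica 46, 33-50.

Koenker, R., Ng, P., Portnoy, S., 1994. Quantile smoothing splines, Biometrika 81, 673-680.

Li, Y., Liu, Y., Zhu, J., 2007. Quantile regression in reproducing kernel Hilbert spaces, Journal of the American Statistical Association 102, 255-268.

Lim, L.-H., Michałek, M., Qi, Y., 2022. Best $k$-layer neural network approximations, Constructive Approximation 55, 583-604.

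Makovoz, Y., 1996. Random approximants and neural networks, Journal of Approximation Theory 85, 98-109.

Mao, T., Siegel, J.W., Xu, J., 2024. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform, arXiv preprint.

Matoušek, J., 1999. Geometric Discrepancy (Springer-Verlag, Berlin).

Meyer, M., Woodroofe, M., 2000. On the degrees of freedom in shape-restricted regression, Annals of Statistics 28, 1083-1104.

Parhi, R., Nowak, R.D., 2021. Banach space representer theorems for neural networks and ridge splines, Journal of Machine Learning Research 22(43), 1-40.

Petersen, P., Raslan, M., Voigtlaender, F., 2021. Topological properties of the set of functions generated by neural networks of fixed size, Foundations of Computational Mathematics 21, 375-444.

Rosset, S., Swirszcz, G., Srebro, N., Zhu, J., 2007. $\ell_1$ regularization in infinite dimensional feature spaces, in: Proceedings of COLT 2007 (Springer-Verlag, Berlin).

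van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes (Springer-Verlag, New York).

Vershynin, R., 2018. High-Dimensional Probability (Cambridge University Press, Cambridge).

Whittle, P., 1955. Some distribution and moment formulae for the Markov chain, Journal of the Royal Statistical Society B 17, 235-242.

Zuyev, S., 1999. Stopping sets: Gamma-type results and hitting properties, Advances in Applied Probability 31, 355-366.
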